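# A Short Convergence Proof for a Nonsmooth Levenberg–Marquardt-Type Method for Stochastic Linear Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** Liu, Du and Wang proposed a feasible Levenberg–Marquardt-type method, based on the $p$-norm Fischer–Burmeister function, for stochastic linear complementarity problems with finitely many elements. We give a short, self-contained proof of their global convergence theorem: the method is well defined, and every accumulation point of its iterates is stationary. The proof fixes one trial step size and then argues by continuity. It does not need their monotonicity assumption. We also prove that if an R-regular solution is an accumulation point, then the whole sequence converges to it with Q-order at least $\min\{p,2\}$. Two examples show that their local theorem needs this correction: the quadratic rate can fail for $1<p<2$, and the existence of an R-regular solution does not by itself imply convergence to it.

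**Keywords:** stochastic linear complementarity problems; Levenberg–Marquardt-type method; projected gradient; Armijo rule; global convergence

## 1. Introduction

Let $\Omega=\{\omega_1,\dots,\omega_m\}$ be a sample space with probabilities $\pi_j>0$, and attach to $\omega_j$ the data $M_j\in\mathbb R^{n\times n}$ and $q_j\in\mathbb R^n$. The stochastic linear complementarity problem (SLCP) asks for $x\in\mathbb R^n$ with

$$x\ge0,\qquad M_jx+q_j\ge0,\qquad x^T(M_jx+q_j)=0,\qquad j=1,\dots,m. \tag{1}$$

Write $\bar M=\sum_j\pi_jM_j$, $\bar q=\sum_j\pi_jq_j$ and $w=w(x)=\bar Mx+\bar q$. The problem is *monotone* if $\bar M$ is positive semi-definite.

Zhou and Caccetta [1] solved (1) by a feasible semi-smooth Newton method, and Ma [2] by a Gauss–Newton method. Liu, Du and Wang [3] combined the least squares formulation of Kanzow and Petra [4] with the $p$-norm functions studied by Chen and Pan [5]. Their method tries a projected Levenberg–Marquardt step and falls back on a projected gradient step, as in Kanzow, Yamashita and Fukushima [6]. Their global convergence theorem ([3], Theorem 1) states that, for monotone problems, the method is well defined and its accumulation points are stationary.

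The proof in [3] separates two cases, according to how often the Levenberg–Marquardt step is accepted. In the harder case, it appeals to the convergence theory of the Armijo rule. That theory goes back to Bertsekas [7] and to Calamai and Moré [8]. When the gradient is only continuous, the usual argument treats step sizes tending to zero separately. It applies the mean value theorem at the last rejected trial point and then compares that point with the accepted one; see Kanzow and Mehlitz ([9], Proposition 3.5) for a recent version. Olikier and Waldspurger ([10], Section 5) instead bound the number of backtracking steps near a nonstationary point by uniform estimates of the Taylor remainder. The results of [9,10] also cover nonconvex feasible sets, which we do not consider.

We verify the Armijo inequality strictly, at one point and for one step size. Continuity extends it to a neighborhood, and the proof ends by counting the iterates in that neighborhood. The counting principle is that of Polak's algorithm models [11], and a local lower bound on the step size is also the starting point of [10]. The simplification is in how the bound is obtained and used:

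- The only expansion is the definition of the derivative at a single point. No mean value theorem or uniform remainder estimate is needed.
- No rejected step is examined, and no subsequence is extracted.
- One count covers both kinds of step, however they alternate.

We also treat the local theorem ([3], Theorem 2), which asserts Q-quadratic convergence to an R-regular solution. That assertion is false as stated. We prove convergence of Q-order at least $\min\{p,2\}$ when the solution is an accumulation point, and we show that neither qualification can be removed.

The reformulation of (1) is as follows. Fix $p\in(1,\infty)$ and $\lambda\in(0,1)$, write $a_+=\max\{a,0\}$, and set

$$\phi_p(a,b)=\|(a,b)\|_p-a-b,\qquad \phi_+(a,b)=a_+b_+ .$$

For $z=(x,y_1,\dots,y_m)\in\mathbb R^{(m+1)n}$, define

$$F(z)=\begin{pmatrix}\lambda\,\phi_p(x_i,w_i), & i=1,\dots,n\\ (1-\lambda)\,\phi_+(x_i,w_i), & i=1,\dots,n\\ M_jx+q_j-y_j, & j=1,\dots,m\end{pmatrix},\qquad Z=\{z: z\ge0\}.$$

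Since $\phi_p(a,b)=0$ exactly when $a,b\ge0$ and $ab=0$, the zeros of $F$ in $Z$ are the points $z^*$ for which $x^*$ solves (1) and $y_j^*=M_jx^*+q_j$.

Section 2 contains definitions and two estimates, which are not used for global convergence. Section 3 states the method and proves both theorems. Section 4 gives the examples, and Section 5 concludes.

## 2. Preliminaries

Unmarked norms are Euclidean. For a locally Lipschitz real function $f$, the Clarke gradient $\partial f(z)$ is the convex hull of the limits of $\nabla f(z_k)$ along points of differentiability $z_k\to z$. We use the following standard facts ([12], Chapter 2). The map $\partial f$ has nonempty values and a closed graph, and it is bounded by the local Lipschitz constant. It equals $\{\nabla f\}$ where $f$ is $C^1$, and it equals the usual subdifferential if $f$ is convex.

The set $\partial_CF(z)$ consists of the matrices whose rows are Clarke gradients of the corresponding components of $F$. By the chain rule for an affine inner map [12], the row belonging to $\phi(x_i,w_i)$, for $\phi\in\{\phi_p,\phi_+\}$, acts on a vector $(u,v_1,\dots,v_m)$, up to the factor $\lambda$ or $1-\lambda$, as

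$$\xi u_i+\eta(\bar Mu)_i\qquad\text{for some }(\xi,\eta)\in\partial\phi(x_i,w_i).$$

**Definition 1.** Let $x^*$ solve (1), let $w^*=w(x^*)$, and put

$$\mathcal I=\{i:x_i^*>0\},\qquad \mathcal J=\{i:x_i^*=w_i^*=0\},\qquad \mathcal K=\{i:w_i^*>0\}.$$

The solution is *R-regular* if $\bar M_{\mathcal{II}}$ is nonsingular and all principal minors of $S=\bar M_{\mathcal{JJ}}-\bar M_{\mathcal{JI}}\bar M_{\mathcal{II}}^{-1}\bar M_{\mathcal{IJ}}$ are positive. Conditions on empty matrices are void.

In the next two propositions, $z^*\in Z$ is a zero of $F$ and $s=\min\{p,2\}$.

**Proposition 1.** *As $z\to z^*$, uniformly in $H\in\partial_CF(z)$,*

$$F(z)-H(z-z^*)=O(\|z-z^*\|^s).$$

**Proof of Proposition 1.** The affine components contribute zero. Fix $i$, and write $(a,b)=(x_i,w_i)$ and $(a^*,b^*)=(x_i^*,w_i^*)$. Their distance $\rho$ is $O(\|z-z^*\|)$. We must bound

$$R=\phi(a,b)-\xi(a-a^*)-\eta(b-b^*),\qquad(\xi,\eta)\in\partial\phi(a,b).$$

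The function $\phi_p$ is convex and positively homogeneous, so Euler's identity $\phi_p(a,b)=\xi a+\eta b$ holds for each of its subgradients.

If $a^*=b^*=0$, then $R=0$ for $\phi_p$. For $\phi_+$, the value is $O(\rho^2)$ and $\xi,\eta=O(\rho)$, so $R=O(\rho^2)$.

Otherwise, by symmetry, assume $a^*>0=b^*$, so that $a\ge a^*/2$ near $z^*$. For $\phi_p$,

$$R=\xi a^*,\qquad \xi=(1+|b/a|^p)^{1/p-1}-1=O(\rho^p). \tag{2}$$

For $\phi_+=ab_+$, we have $\xi=b_+$ and $\eta b=ab_+$, so $R=-b_+(a-a^*)=O(\rho^2)$. □

The next proof is the standard regularity argument for the Fischer–Burmeister function; compare [4,13]. It uses a theorem of Fiedler and Pták [14]: if all principal minors of $S$ are positive and $u\ne0$, then $u_i(Su)_i>0$ for some $i$.

**Proposition 2.** *If $x^*$ is R-regular, there is $\kappa>0$ such that $\|Hh\|\ge\kappa\|h\|$ for all $z$ near $z^*$, all $H\in\partial_CF(z)$ and all vectors $h$.*

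**Proof of Proposition 2.** Otherwise, passing to a limit gives a unit vector $(u,v_1,\dots,v_m)$ with $v_j=M_ju$ for all $j$ and

$$\xi_iu_i+\eta_i(\bar Mu)_i=0,\qquad(\xi_i,\eta_i)\in\partial\phi_p(x_i^*,w_i^*),\qquad i=1,\dots,n.$$

The pair $(\xi_i,\eta_i)$ equals $(0,-1)$ on $\mathcal I$ and $(-1,0)$ on $\mathcal K$. Hence $(\bar Mu)_{\mathcal I}=0$ and $u_{\mathcal K}=0$, which gives

$$u_{\mathcal I}=-\bar M_{\mathcal{II}}^{-1}\bar M_{\mathcal{IJ}}u_{\mathcal J},\qquad(\bar Mu)_{\mathcal J}=Su_{\mathcal J}.$$

For $i\in\mathcal J$, the subgradient inequality at the origin gives $\xi_i\le\phi_p(1,0)=0$, $\eta_i\le\phi_p(0,1)=0$ and $\xi_i+\eta_i\le\phi_p(1,1)<0$. Thus $u_i(Su_{\mathcal J})_i\le0$ for every $i\in\mathcal J$, which forces $u_{\mathcal J}=0$. Then $u=0$ and all $v_j=0$, a contradiction. □

## 3. The Method and Its Convergence Analysis

The merit function is $\theta(z)=\frac12\|F(z)\|^2$. Its differentiability is known [3–5], and we include the short proof.

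**Proposition 3.** *The function $\theta$ is $C^1$, and $\nabla\theta(z)=H^TF(z)$ for every $H\in\partial_CF(z)$.*

**Proof of Proposition 3.** Each component $f$ of $F$ is locally Lipschitz and is $C^1$ on the open set $\{f\ne0\}$. On that set, $\nabla(f^2/2)=f\nabla f$. At a zero $z$ of $f$, we have $f(z+h)^2=O(\|h\|^2)$, so the gradient of $f^2/2$ exists and is zero. It is continuous at $z$, because $f\to0$ while $\nabla f$ stays bounded on $\{f\ne0\}$. Summing over the components gives both claims. □

Let $P_Z$ be the projection onto $Z$, that is, the componentwise positive part. For $z\in Z$ and $t>0$, put

$$z(t)=P_Z(z-t\nabla\theta(z)),\qquad D(z,t)=\nabla\theta(z)^T(z-z(t)).$$

A point $z\in Z$ is *stationary* for $\min_Z\theta$ if $z(1)=z$. Equivalently, $\nabla\theta(z)\ge0$ and $z^T\nabla\theta(z)=0$. With $g=\nabla\theta(z)$, we have $D(z,t)=\sum_i g_i\min\{z_i,tg_i\}$, and the $i$-th term equals $tg_i^2$ when $g_i\le0$. Term by term, therefore,

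$$D(z,t)\ \text{ is nonnegative and nondecreasing in } t. \tag{3}$$

**Method 1** ([3]). Take $z_0\in Z$, $\sigma\in(0,\frac12)$, $\beta,\gamma\in(0,1)$ and $\epsilon\ge0$. For $k=0,1,\dots$, do the following.

*Step 1.* Stop if $\theta(z_k)\le\epsilon$.

*Step 2.* Pick $H_k\in\partial_CF(z_k)$, put $\nu_k=\|F(z_k)\|$, and solve $(H_k^TH_k+\nu_kI)d_k=-\nabla\theta(z_k)$.

*Step 3.* If $\|F(P_Z(z_k+d_k))\|\le\gamma\|F(z_k)\|$, put $z_{k+1}=P_Z(z_k+d_k)$ and skip Step 4.

*Step 4.* Put $z_{k+1}=z_k(t_k)$, where $t_k$ is the largest $t\in\{1,\beta,\beta^2,\dots\}$ satisfying

$$\theta(z_k)-\theta(z_k(t))\ge\sigma D(z_k,t).$$

**Theorem 1.** *For every problem (1), monotone or not, Method 1 is well defined and its iterates lie in $Z$. If it generates an infinite sequence, every accumulation point of that sequence is stationary.*

**Proof of Theorem 1.** Let $\bar z\in Z$ be nonstationary, and let $g=\nabla\theta(\bar z)$. Put $v_i=0$ if $\bar z_i=0<g_i$, and $v_i=g_i$ otherwise. Nonstationarity says that $v\ne0$. For small $t>0$ we have $\bar z(t)=\bar z-tv$, and so

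$$D(\bar z,t)=t\|v\|^2,\qquad\theta(\bar z)-\theta(\bar z(t))=t\|v\|^2+o(t).$$

Since $\sigma<1$, we can fix $\tau\in\{1,\beta,\beta^2,\dots\}$ and $c>0$ such that

$$\theta(z)-\theta(z(\tau))>\sigma D(z,\tau)>c \tag{4}$$

at $z=\bar z$. With $\tau$ fixed, all terms are continuous in $z$. Hence (4) holds on a neighborhood $U$ of $\bar z$ in $Z$.

It follows that Step 4 terminates at every nonstationary point. At a stationary point it accepts $t=1$. The matrix in Step 2 is positive definite because $\nu_k>0$. So the method is well defined, its iterates lie in $Z$, and $\theta(z_k)$ is nonincreasing by (3).

Now let $z_k\in U$. If Step 4 is used, then $t_k\ge\tau$ by (4), and (3) gives

$$\theta(z_k)-\theta(z_{k+1})\ge\sigma D(z_k,t_k)\ge\sigma D(z_k,\tau)>c.$$

If Step 3 accepts, the decrease is at least $(1-\gamma^2)\theta(z_k)$, and $\theta(z_k)>c$ by (4). In either case $\theta$ falls by more than $(1-\gamma^2)c$. As $\theta\ge0$, this can happen only finitely often, so $\bar z$ is not an accumulation point. □

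**Remark 1.** The proof works for any nonnegative $C^1$ function $\theta$ and any nonempty closed convex set $Z$, with stationarity defined by $z(1)=z$. Only (3) and the choice of $\tau$ need a different justification. The point $z(t)$ is the unique minimizer of $t\nabla\theta(z)^T(u-z)+\frac12\|u-z\|^2$ over $u\in Z$. Comparison with $u=z$ gives $D(z,t)\ge0$, and adding the minimality inequalities for two values of $t$ gives monotonicity. At a nonstationary $\bar z$, comparison with $u=\bar z+t(\bar z(1)-\bar z)$ gives $D(\bar z,t)\ge c't$ for $t\le1$ and some $c'>0$. Since $\|\bar z(t)-\bar z\|=O(t)$, the actual decrease is $D(\bar z,t)+o(t)$, and (4) follows.

**Theorem 2.** *Let $x^*$ be an R-regular solution of (1), let $z^*$ be the corresponding zero of $F$, and let $s=\min\{p,2\}$. There are $\delta,C>0$ such that, whenever $\|z_k-z^*\|<\delta$ and the method does not stop at $z_k$, Step 3 accepts and*

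$$\|z_{k+1}-z^*\|\le C\|z_k-z^*\|^s\le\tfrac12\|z_k-z^*\|.$$

*In particular, if $z^*$ is an accumulation point of an infinite sequence generated by Method 1, the whole sequence converges to $z^*$ with Q-order at least $s$. The convergence is then Q-quadratic for $p\ge2$.*

**Proof of Theorem 2.** Put $e=z_k-z^*$, $r=F(z_k)-H_ke$ and $Q=H_k^TH_k+\nu_kI$. By Proposition 3, Step 2 can be written as the usual Newton error equation

$$Q(e+d_k)=\nu_ke-H_k^Tr. \tag{5}$$

Near $z^*$, the matrix $H_k$ is bounded and $\nu_k=O(\|e\|)$. Propositions 1 and 2 give $r=O(\|e\|^s)$ and $\|Q^{-1}\|\le\kappa^{-2}$. Since $z^*\in Z$ and $P_Z$ is nonexpansive,

$$\|P_Z(z_k+d_k)-z^*\|\le\|e+d_k\|\le C\|e\|^s$$

for some constant $C$. The Lipschitz continuity of $F$ near $z^*$ now yields

$$\|F(P_Z(z_k+d_k))\|=O(\|e\|^s),\qquad\text{whereas}\qquad\|F(z_k)\|\ge\kappa\|e\|-O(\|e\|^s).$$

As $s>1$, Step 3 accepts when $\|e\|<\delta$ and $\delta$ is small. Decrease $\delta$ so that $C\delta^{s-1}\le\frac12$. Once an iterate is within $\delta$ of $z^*$, the estimate applies to all later iterates by induction. □

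## 4. Examples

Both examples are monotone and have an R-regular solution. We take $m=2$, $\pi_1=\pi_2=\frac12$ and $\epsilon=0$.

**Example 1** (the quadratic rate fails for $1<p<2$). Let $n=1$, $M_1=M_2=1$ and $q_1=q_2=-1$, so that $z^*=(1,0,0)$. Suppose that $z_k=(1-h,0,0)$ with $h>0$ small, and let $(\xi,\eta)=\nabla\phi_p(1-h,-h)$. As $h\to0$, we have $\eta\to-1$, and (2) gives $\xi\sim-(1-1/p)h^p$.

The $\phi_+$ component vanishes near $z_k$. In the notation of (5), with $\mathbf 1=(1,1,1)^T$,

$$r=(\lambda\xi,0,0,0)^T,\qquad H_k\mathbf 1=(\lambda(\xi+\eta),0,0,0)^T.$$

Thus $r=\mu H_k\mathbf 1$, where $\mu=\xi/(\xi+\eta)\sim(1-1/p)h^p$. Equation (5) becomes

$$e+d_k=-\mu\mathbf 1+\nu_kQ^{-1}(e+\mu\mathbf 1)=-\mu\mathbf 1+O(h^2).$$

Since $p<2$, all three entries are negative for small $h$. By Theorem 2 the step is accepted, so $z_{k+1}=(1-h',0,0)$ with $0<h'\le h/2$ and $h'\sim(1-1/p)h^p$.

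Starting from a small $h>0$, we therefore obtain an infinite sequence converging to $z^*$ with

$$\frac{\|z_{k+1}-z^*\|}{\|z_k-z^*\|^p}\longrightarrow1-\frac1p .$$

Its Q-order is exactly $p$.

**Example 2** (the iterates need not approach the solution). Fix any $p$ and $\lambda$. Let $n=2$, let $T>0$ be large, and set

$$\bar M=\begin{pmatrix}0&-1\\1&0\end{pmatrix},\qquad x^*=\begin{pmatrix}3\\1+T\end{pmatrix},\qquad\bar q=-\bar Mx^*,\qquad\hat x=\begin{pmatrix}1\\1\end{pmatrix},\qquad u=\hat x-x^*.$$

Let $\Psi(x)$ be the part of $\theta$ coming from the $\phi_p$ and $\phi_+$ components; it depends only on $\bar M$ and $\bar q$. Along $\hat x+tu$, the two pairs $(x_i,w_i)$ are $(1-2t,\,T+Tt)$ and $(1-Tt,\,-2-2t)$. At $t=0$, the values of $\phi_p$ are bounded independently of $T$, and their derivatives in $t$ are $O(T)$. The $\phi_+$ terms can be differentiated directly, and we get

$$u^T\nabla\Psi(\hat x)=-(1-\lambda)^2T^2+O(T).$$

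Hence $G=(4,0)^T-\nabla\Psi(\hat x)$ satisfies $u^TG>0$ for large $T$. Fix such a $T$ and put $\ell=-G/\sqrt{u^TG}$. Then $\ell^Tu<0$ and $(\ell^Tu)\ell=G$. Define

$$M_1=\begin{pmatrix}\ell_1&\ell_2\\1&0\end{pmatrix},\qquad M_2=2\bar M-M_1,\qquad q_j=-M_jx^*.$$

The point $x^*$ solves (1). It is R-regular because $x^*>0$ and $\bar M$ is nonsingular.

Let $\hat z=(\hat x,(M_1u)_+,(M_2u)_+)$. The last two blocks of $F(\hat z)$ are $r_1=(\ell^Tu,-2)^T$ and $r_2=(0,-2)^T$. Therefore

$$\nabla_x\theta(\hat z)=\nabla\Psi(\hat x)+(\ell^Tu)\ell-(4,0)^T=0,\qquad\nabla_{y_j}\theta(\hat z)=-r_j\ge0.$$

Each $r_j$ vanishes wherever $(M_ju)_+$ is positive, so $\hat z$ is stationary.

Start Method 1 at $z_0=\hat z$. Then $\|d_0\|\le\|\nabla\theta(\hat z)\|/\|F(\hat z)\|\le1$, so the trial point in Step 3 has $x_1\le2$. There, the second entry of $M_1x+q_1-y_1$ is at most $x_1-3\le-1$. If $\gamma<1/\|F(\hat z)\|$, Step 3 rejects this point, and Step 4 returns $\hat z$. The iterates thus remain at $\hat z\ne z^*$.

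## 5. Conclusions

The global convergence of Method 1 follows from one strict Armijo inequality, continuity, and the monotonicity of the predicted decrease in the step size. This proves Theorem 1 of [3] in full, without any assumption on the matrices. Theorem 2 of [3] holds for $p\ge2$ when the R-regular solution is an accumulation point. Under the same hypothesis, the guaranteed order for $1<p<2$ is $p$, and this order is sharp.
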